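Claude

*Autonomous unpublished manuscript*

LETTER

# Exact Learning Rates for Fredholm Kernel Regularized Classifiers

**Fredholm learning builds a classifier from an inner kernel, an outer kernel, and an integral operator estimated from $l$ labeled and $u$ unlabeled inputs. Existing analyses give upper bounds that approach $\mathcal O(l^{-1})$ only as the capacity exponents $s$ and $p$ of the two kernels tend to zero. In this letter, we prove faster rates, governed by the smaller exponent $sp/(s+p)$. For the hinge and least square losses with $s,p<2$, we determine, up to constant factors and jointly in $l$ and $u$, both the worst-case rate of the Fredholm classifier and the minimax rate over all semisupervised algorithms. The Fredholm classifier is optimal once $l+u$ passes an explicit threshold, but another estimator can reach the same accuracy with polynomially fewer inputs.**

## 1 Introduction

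Unlabeled data can enter a kernel method through its hypothesis space. Fredholm learning (Que & Belkin, 2013; Que, Belkin, & Wang, 2014) does this by passing a reproducing kernel Hilbert space (RKHS) through an empirical integral operator. Its theory should therefore say how many labels and how many unlabeled inputs a given accuracy requires.

The closest earlier work is that of Gong, Xu, and Chen (2017). With capacity exponents $s,p$, approximation exponent $\beta$, variance exponent $\tau$, and $u$ of order $l^2$, they obtained the rate $l^{-\theta_0}$, where

$$\theta_0=\min\left\{\frac{2\beta}{(4-2\tau+\tau s)\beta+s},\ \frac{2\beta}{1+\beta},\ \frac{2\beta}{(2\beta-\beta p+p)(2-\tau+p)}\right\}.\tag{1.1}$$

For least squares, the bound of Tao, Yuan, and Song (2016) yields an exponent of at most $\min\{2\beta/(2+p),\,2\beta/(2\beta+s\beta+s)\}$. Both analyses pay for each kernel separately, and neither has a lower bound. Sharper rates are known for a fixed kernel (Steinwart & Christmann, 2008) and for random features (Wang, 2026). In those settings the kernel does not depend on the unknown marginal distribution.

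This letter gives three results. First, we prove a rate whose exponent in $l$ is strictly larger than $\theta_0$, valid for every $u\ge0$. Second, we find the minimax rate in both sample sizes for the hinge and least square losses. Third, for these losses, we show that our rate for the Fredholm classifier cannot be improved by any choice of the regularization parameter.

Section 2 fixes the setting. Section 3 states and proves the bounds, and section 4 concludes. A covering estimate is deferred to the appendix.

## 2 Preliminaries

**2.1 Classification in Learning Theory.** Let $\rho$ be a distribution on $X\times\{-1,1\}$, with $X$ a compact metric space. Write $\rho_X$ for its marginal and $f_\rho(x)=\mathbb E(y\mid x)$. With $\operatorname{sgn}(0)=-1$, the Bayes rule $f_c=\operatorname{sgn}(f_\rho)$ minimizes $\mathcal R(f)=\operatorname{Prob}\{f(x)\neq y\}$.

**Definition 1.** *A normalized classification loss is a convex function $\phi:\mathbb R\to\mathbb R_+$ that has a negative derivative at $0$ and whose smallest zero is $1$.*

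Examples are the hinge loss $\phi_h(t)=(1-t)_+$, the losses $\phi_q(t)=(1-t)_+^q$ with $q>1$, and $\phi_{ls}(t)=(1-t)^2$.

Let $\pi$ denote truncation to $[-1,1]$. It preserves signs, and $\phi(\pi(t))\le\phi(t)$. Hence $Q_x(t)=\mathbb E[\phi(yt)\mid x]$ has a global minimizer in $[-1,1]$. Let $f_\phi(x)$ be the smallest such minimizer. It equals $f_c(x)$ for $\phi_h$ and $f_\rho(x)$ for $\phi_{ls}$. The excess risk is

$$\operatorname{ex}(g)=\mathbb E\phi(yg(x))-\mathbb E\phi(yf_\phi(x)).$$

For the hinge loss, $\mathcal R(\operatorname{sgn}g)-\mathcal R(f_c)\le\operatorname{ex}(\pi g)$ (Zhang, 2004).

**2.2 Fredholm Learning Framework.** We observe independent pairs $(x_i,y_i)_{i\le l}$ from $\rho$ and further independent inputs $x_{l+1},\dots,x_n$ from $\rho_X$, where $n=l+u$.

The inner kernel $K_{\mathcal H}$ is a Mercer kernel with RKHS $(\mathcal H,\|\cdot\|)$. The outer kernel $K$ is a bounded Borel function on $X\times X$, not necessarily symmetric. Fix $\kappa$ with $|K|\le\kappa$ and $K_{\mathcal H}(x,x)\le\kappa^2$. For a probability measure $\nu$, put

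$$\mathcal K_\nu f=\int K(\cdot,t)f(t)\,d\nu(t).$$

We write $\mathcal K$ when $\nu=\rho_X$, and $\mathcal K_n$ when $\nu$ is the empirical measure of all $n$ inputs. The Fredholm classifier is $\operatorname{sgn}(g_{\mathbf z})$, where

$$g_{\mathbf z}=\mathcal K_nf_{\mathbf z},\qquad f_{\mathbf z}=\arg\min_{f\in\mathcal H}\Big\{\frac1l\sum_{i=1}^l\phi\big(y_i(\mathcal K_nf)(x_i)\big)+\lambda\|f\|^2\Big\}.\tag{2.1}$$

## 3 Bounds of Generalization Error

Let $\mathcal N(\mathcal F,h)$ be the least number of uniform balls of radius $h$ that cover $\mathcal F$. Centers can be placed in $\mathcal F$ by doubling the radius. Let $\mathcal B_R$ be the ball of radius $R$ in $\mathcal H$. Let $\bar{\mathcal B}_R$ be the uniform closure of the finite sums $\sum_i\alpha_iK(\cdot,t_i)$ with $\sum_i|\alpha_i|\le R$.

**Assumption 1** (capacity condition). For some $s,p>0$ and all $h>0$,
$$\log\mathcal N(\mathcal B_1,h)\le C_sh^{-s},\qquad\log\mathcal N(\bar{\mathcal B}_1,h)\le C_ph^{-p}.$$

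**Assumption 2** (approximation condition). For some $\beta\in(0,1]$ and all $\lambda>0$,
$$\mathcal D(\lambda):=\min_{f\in\mathcal H}\{\operatorname{ex}(\mathcal Kf)+\lambda\|f\|^2\}\le c_\beta\lambda^\beta.$$
The minimizer is denoted by $f_\lambda$.

**Assumption 3** (variance condition). For some $\tau\in[0,1]$ and all measurable $g:X\to[-1,1]$,
$$\mathbb E\big(\phi(yg(x))-\phi(yf_\phi(x))\big)^2\le C_\tau\operatorname{ex}(g)^\tau.$$

**Assumption 4** (increment condition). For some $\omega\in[1,2]$, some $q\ge\omega$, and all real $t,h$,
$$\phi(t+h)+\phi(t-h)-2\phi(t)\le c_\phi\{(1+\phi(t))\min(|h|,1)^\omega+|h|^q\}.$$

Assumptions 1 to 3 are those of Gong et al. (2017), written in the standard form of Wu, Ying, and Zhou (2007). That is, the reference function is the risk minimizer, and the variance bound covers the truncated functions to which it is applied.

Assumption 4 holds with $\omega=q=1$ for every Lipschitz loss, which is the case covered by the hypothesis error estimate of Gong et al. It also holds for $\phi_{ls}$ with $\omega=q=2$, and for $\phi_q$ with $\omega=\min(q,2)$.

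Throughout, $c$ and $C$ are positive constants depending only on $\phi$, $\kappa$, and the constants and exponents in the assumptions.

The hypothesis space in equation 2.1 depends on the labeled inputs, so we decompose the error conditionally on all inputs. Write $P$ for integration against $\rho$ and $P_l$ for the average over the labeled sample. Write $\bar P$ for the conditional expectation of $P_l$ given the inputs. Define

$$\ell_g=\phi(y\,\pi g(x))-\phi(yf_\phi(x)),\qquad\chi_g=\phi(yg(x))-\phi(y\,\pi g(x))\ge0,$$
$$e_g(x)=\mathbb E[\ell_g\mid x]\ge0,\qquad\tilde e_g(x)=\mathbb E[\ell_g+\chi_g\mid x].$$

Then $|\ell_g|\le B:=\phi(-1)$ and $Pe_g=\operatorname{ex}(\pi g)$. Both $\ell_g$ and $e_g$ are Lipschitz functions of $g(x)$.

**Proposition 1.** *Let $\hat g=\mathcal K_nf_\lambda$ and $U=P_le_{g_{\mathbf z}}+\lambda\|f_{\mathbf z}\|^2$. Then*
$$U\le(\bar P-P_l)\ell_{g_{\mathbf z}}+(P_l-\bar P)\ell_{\hat g}+P_le_{\hat g}+P_l\chi_{\hat g}+\lambda\|f_\lambda\|^2.$$

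**Proof.** Equation 2.1 and $\chi_{g_{\mathbf z}}\ge0$ give $P_l\ell_{g_{\mathbf z}}+\lambda\|f_{\mathbf z}\|^2\le P_l(\ell_{\hat g}+\chi_{\hat g})+\lambda\|f_\lambda\|^2$. Now use $\bar P\ell_g=P_le_g$. □

The rates are expressed through

$$r=\frac{sp}{s+p},\qquad\theta=\frac{2\beta}{2\beta\gamma+(1-\beta)r},\qquad\vartheta=\frac{\omega\beta}{2\beta+\omega(1-\beta)}.$$

Here $\gamma=2-\tau$ if $\phi=\phi_h$ and $r<1$, and $\gamma=2-\tau+\tau r/2$ otherwise.

**Theorem 1.** *Let assumptions 1 to 4 hold with $r<2$. Let $l\ge1$, $u\ge0$, and $\max\{l^{-\theta},n^{-\vartheta}\}\le\lambda^\beta\le1$. Then $\mathbb E\operatorname{ex}(\pi g_{\mathbf z})\le C\lambda^\beta$. In particular, the smallest such $\lambda$ gives*

$$\mathbb E\operatorname{ex}(\pi g_{\mathbf z})\le C\big(l^{-\theta}+(l+u)^{-\vartheta}\big).\tag{3.1}$$

*Moreover, for each such $\lambda$ and each $\delta\in(0,1)$, with probability at least $1-\delta$,*

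$$\operatorname{ex}(\pi g_{\mathbf z})\le C\log^\omega(3/\delta)\big(\lambda^\beta+\lambda^{(\beta-1)q/2}l^{-1}\big).\tag{3.2}$$

**Remark 1.** The condition $r<2$ is weaker than the condition $s<2$ needed in the earlier proofs. Since $r<s$, the exponent $\theta$ strictly exceeds the first entry of equation 1.1, and the third entry has disappeared. For a Lipschitz loss and $u\ge l^2$, equation 3.2 gives the exponent $\min\{\theta,2\beta/(1+\beta)\}$ with the same confidence factor as in Gong et al. In expectation, more unlabeled data remove the entry $2\beta/(1+\beta)$ as well.

For $\phi_{ls}$ we have $\tau=1$. Even with $u=0$, equation 3.2 then gives the exponent $\min\{\beta,2\beta/(2\beta+r)\}$, which exceeds that of Tao et al. (2016).

For the next results, let $0<s,p<2$, so that $r<1$. Consider the following two cases, in both of which $\theta=1/(2-\tau+br)$.

| Loss | $\tau$ | $b$ | $\vartheta$ |
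|---|---|---|---|
| $\phi_h$ | any value in $[0,1]$ | $(1-\beta)/(2\beta)$ | $\beta/(1+\beta)$ |
| $\phi_{ls}$ | $1$ | $1/(2\beta)$ | $\beta$ |

Let $\mathcal P$ be the set of all distributions satisfying assumptions 2 and 3 with given constants. Put

$$\bar p=\frac{2p}{2-p},\qquad\epsilon_*=\max\Big\{l^{-\theta},\ \big(l\,n^{\bar p/2}\big)^{-1/(2-\tau+b\bar p)}\Big\}.$$

**Theorem 2.** *In both cases, the minimax rate is $\epsilon_*$, in the following sense.*

*(a) For every triple $(X,K,K_{\mathcal H})$ satisfying assumption 1, some estimator $\tilde g$ has $\sup_{\mathcal P}\mathbb E\operatorname{ex}(\tilde g)\le C\epsilon_*$.*

*(b) There is a triple with continuous kernels, depending only on $s,p$ and satisfying assumption 1, with the following property. If $c_\beta$, $C_\tau$, and $l$ exceed suitable constants, then for every $u\ge0$, every estimator $\tilde g$ has $\sup_{\mathcal P}\mathbb E\operatorname{ex}(\tilde g)\ge c\epsilon_*$.*

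**Theorem 3.** *In the setting of theorem 2(b), for each $l$ and $u$ there is a $\rho\in\mathcal P$ such that, with probability at least $c$,*
$$\operatorname{ex}(\pi g_{\mathbf z})\ge cn^{-\vartheta}\quad\text{for all }\lambda>0\text{ simultaneously}.$$
*Consequently, the worst-case expected excess risk of the Fredholm classifier with the best tuning, data dependent or not, is of exact order $l^{-\theta}+n^{-\vartheta}$.*

For the hinge loss, theorems 2 and 3 also hold for the excess misclassification error. The upper bounds transfer by Zhang's inequality, and the proofs of the lower bounds treat both errors.

**Corollary 1.** *In the worst case, the Fredholm classifier attains the optimal rate $l^{-\theta}$ if and only if $l+u\gtrsim l^{\theta/\vartheta}$. Some estimator attains it if and only if $l+u\gtrsim l^{\theta br(1+2/s)}$.*

This follows by comparing the two terms in each rate and using $1-r/\bar p=r/s+r/2$.

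**Remark 2.** Unlabeled data therefore improve the minimax rate exactly when $2bp>(2-\tau)(s+p)$. For least squares, this condition reads $\beta<p/(s+p)$.

**Remark 3.** For the hinge loss with $\beta=\tau=1$, the rate is $l^{-1}$ for all $s,p<2$, with no limit taken. The Fredholm classifier attains it if and only if $u\gtrsim l^2$.

For the hinge loss with $s=p=\tau=1$ and $\beta=1/2$, equation 1.1 gives $l^{-1/3}$. The true rate with $u=l^2$ is $l^{-2/3}$, and it improves to the optimal $l^{-4/5}$ at $u=l^{12/5}$. The estimator of theorem 2(a) attains $l^{-4/5}$ with $u=0$.

The proofs use two standard inequalities (Boucheron, Lugosi, & Massart, 2013). *Bernstein's inequality* states that, for independent observations with average law $\bar P$ and $|g|\le B'$,
$$|(P_l-\bar P)g|\le\sqrt{2t\bar Pg^2/l}+2B't/l$$
with probability at least $1-2e^{-t}$. The *bounded differences inequality* states that if changing one of $N$ independent variables changes $F$ by at most $d$, then each tail of $F-\mathbb EF$ at distance $v$ has probability at most $\exp(-2v^2/(Nd^2))$.

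In sections 3.1 and 3.2, put $\epsilon=\lambda^\beta$ and $R=\sqrt{\epsilon/\lambda}$. The hypotheses of theorem 1 give

$$R\ge1,\qquad R^r/l\le\epsilon^\gamma,\qquad(R/\sqrt n)^\omega\le\epsilon,\qquad\|f_\lambda\|\le\sqrt{c_\beta}\,R.\tag{3.3}$$

**3.1 Estimation of Hypothesis Error.** Define

$$\Delta(x)=\Big\|\frac1n\sum_{j=1}^nK(x,x_j)K_{\mathcal H}(x_j,\cdot)-\int K(x,t)K_{\mathcal H}(t,\cdot)\,d\rho_X(t)\Big\|$$

and $M=1+\sqrt n\,(P\Delta^q+P_l\Delta^q)^{1/q}$. The reproducing property gives $|\mathcal K_nf-\mathcal Kf|\le\|f\|\Delta$ pointwise.

**Lemma 1.** *For $k\ge1$ and $i\le l$, $\mathbb E(M^k\mid x_i)\le(C\sqrt k)^k$. Hence, for $t\ge1$, $M\le C\sqrt t$ with probability at least $1-e^{-t}$.*

**Proof.** Let $x$ be either a fixed point or an input $x_j$, and condition on $x_i$ and $x$. At most two of the centered summands in $\Delta(x)$ are then fixed, and they contribute at most $4\kappa^2/n$. The others are independent, centered, and of norm at most $2\kappa^2/n$. The norm of their sum has mean at most $2\kappa^2/\sqrt n$ by orthogonality.

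By bounded differences, the conditional $k$th moment of $\sqrt n\Delta(x)$ is thus at most $(C\sqrt k)^k$. Jensen's inequality gives the claim for $k\ge q$, and hence for all $k\ge1$. The tail bound is Markov's inequality with $k=t$. □

The next result extends the second-order estimate of Tao et al. (2016) beyond least squares.

**Proposition 2.** *Let $\mu\in\{P,P_l\}$ and $f\in\mathcal H$, and let $g,g'$ be $\mathcal Kf,\mathcal K_nf$ in either order. Then*

$$\mu e_g\le C\mu e_{g'}+CM^\omega\epsilon^{1-\omega/2}(\lambda\|f\|^2)^{\omega/2}.\tag{3.4}$$

*Also,*

$$P_l\tilde e_{\hat g}\le C\{P_l\tilde e_{\mathcal Kf_\lambda}+\epsilon M^\omega+(\epsilon M^\omega)^{q/\omega}\}.\tag{3.5}$$

**Proof.** Let $F=Q_x-\min Q_x$. Average assumption 4 over $y$, and use $F(t-h)\ge0$ and $Q_x\le F+\phi(0)$. This gives
$$F(t+h)\le C\{F(t)+|h|^\omega+|h|^q\}.$$
For truncated values we have $|h|\le2$, so $e_g\le C(e_{g'}+|g-g'|^\omega)$. Integrate these two inequalities, using $\mu\Delta^k\le(M/\sqrt n)^k$ for $k\in\{\omega,q\}$ and equation 3.3. □

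**3.2 Estimation of Sample Error.** The exponent $r$ comes from the classical multiplicativity of entropy numbers (Carl & Stephani, 1990).

**Lemma 2.** *For every probability measure $\nu$ and all $R',h>0$, $\log\mathcal N(\mathcal K_\nu\mathcal B_{R'},h)\le C(R'/h)^r$.*

**Proof.** By scaling, take $R'=1$. Choose an $h^{r/s}$-net $\{f_i\}$ of $\mathcal B_1$ and an $h^{r/p}$-net $\{g_j\}$ of $\bar{\mathcal B}_1$. Each has log cardinality at most $Ch^{-r}$. If $\|f-f_i\|_\infty\le h^{r/s}$, then $\mathcal K_\nu(f-f_i)\in h^{r/s}\bar{\mathcal B}_1$. Since $r/s+r/p=1$, the functions $\mathcal K_\nu f_i+h^{r/s}g_j$ form an $h$-net. □

The next lemma is a chaining bound of a familiar kind. For related $L^2$ and $L^1$ moduli, see van de Geer (2000) and Tsybakov (2004).

**Lemma 3.** *Consider $l$ independent observations with average law $\bar P$. Let $\mathcal G$ be a class bounded by $B$ with $\log\mathcal N(\mathcal G,h)\le Ah^{-r}$ for all $h>0$, where $A\ge1$ and $0<r<2$. Put $a=A/l$. With probability at least $1-e^{-A}$, all $g\in\mathcal G$ satisfy*
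$$|(P_l-\bar P)g|\le C\{a^{1/2}(\bar Pg^2)^{(2-r)/4}+a^{2/(2+r)}\}.$$
*If $r<1$, they also satisfy $|(P_l-\bar P)g|\le C\{(a\bar P|g|)^{1/2}+a\}$.*

**Proof.** Let $h_k=2^{-k}B$. Take minimal $h_k$-nets, with the net $\{0\}$ at $k=0$. For $g\in\mathcal G$, let $c_k$ be an element of the $k$th net within $h_k$ of $g$, and set
$$g_k=\operatorname{sgn}(c_k)(|c_k|-h_k)_+.$$
Pointwise, $g_k$ lies between $0$ and $g$, and $|g-g_k|\le2h_k$. So $g=\sum_{k\ge0}d_k$, where $d_k=g_{k+1}-g_k$ satisfies $|d_k|\le\min(|g|,2h_k)$.

As $g$ varies, $d_k$ ranges over at most $\exp(CA2^{kr})$ functions. Apply Bernstein's inequality to each, with $t$ a large multiple of $A2^{kr}$. When $a2^{kr}>1$, use the trivial bound $4h_k$ instead. With probability at least $1-e^{-A}$, for all $k$ and $g$,
$$|(P_l-\bar P)d_k|\le C\big\{(a2^{kr}\bar Pd_k^2)^{1/2}+2^{-k}\min(a2^{kr},1)\big\}.$$
For the first claim, sum over $k$ using $\bar Pd_k^2\le\min(\bar Pg^2,4h_k^2)$ and $\min(v,1)\le v^{2/(2+r)}$. For the second, use $\bar Pd_k^2\le2h_k\bar P|g|$ and $\min(v,1)\le v$. □

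To work conditionally on the inputs, we need a pointwise form of assumption 3.

**Lemma 4.** *There is a nonrandom $w:X\to[0,B^2]$ with $Pw\le C_\tau\epsilon^\tau$ such that, for all $g$ and $x$,*
$$\mathbb E[\ell_g^2\mid x]\le w(x)+C_\tau\epsilon^{\tau-1}e_g(x).$$
*For the hinge loss, the right side also bounds $\mathbb E[|\ell_g|\mid x]$.*

**Proof.** Let $w(x)$ be the supremum of $\mathbb E[\ell_t^2\mid x]-C_\tau\epsilon^{\tau-1}e_t(x)$ over rational constants $t\in[-1,1]$. Continuity in $t$ gives the displayed inequality and $w\ge0$.

The function $w$ is an increasing limit of finite maxima, each attained by a measurable simple function $g$. By assumption 3, each such maximum has integral at most
$$C_\tau\{\operatorname{ex}(g)^\tau-\epsilon^{\tau-1}\operatorname{ex}(g)\}\le C_\tau\epsilon^\tau.$$
Hence $Pw\le C_\tau\epsilon^\tau$.

For the hinge loss, $|\ell_g|=d:=|\pi g-f_c|\le2$ and $e_g=|f_\rho|d$. The choice $g=-f_c$ gives $4\le w+2C_\tau\epsilon^{\tau-1}|f_\rho|$. Multiplying by $d/4$ proves the last claim. □

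We now peel over the norm of $f$, as in Steinwart and Christmann (2008, section 7.4). The form of $\theta$ with $\gamma=2-\tau+\tau r/2$ appears there for a fixed kernel with entropy exponent $r$.

**Proposition 3.** *For $t\ge1$, with probability at least $1-Ce^{-t}$, every $f\in\mathcal H$ satisfies*

$$|(P_l-\bar P)\ell_{\mathcal K_nf}|\le\tfrac12\big(P_le_{\mathcal K_nf}+\lambda\|f\|^2+\epsilon^{1-\tau}P_lw\big)+Ct\epsilon,\tag{3.6}$$

$$Pe_{\mathcal Kf}\le2P_le_{\mathcal Kf}+\lambda\|f\|^2+Ct\epsilon.\tag{3.7}$$

**Proof.** Condition on the inputs. By lemma 2, we may apply lemma 3 to $\{\ell_{\mathcal K_nf}:\|f\|\le2^jR\}$ with $A_j=C(2^jR)^r+t$, for $j=0,1,\dots$. The failure probabilities sum to at most $Ce^{-t}$.

Given $f$, take the least $j$ with $\|f\|\le2^jR$, and put
$$S=1+\epsilon^{-1}\big(P_le_{\mathcal K_nf}+\lambda\|f\|^2+\epsilon^{1-\tau}P_lw\big).$$
Then $4^j\le4S$, so $A_j/l\le C\epsilon^\gamma(S^{r/2}+t)$ by equation 3.3. Lemma 4 gives $\bar P\ell_{\mathcal K_nf}^2\le C\epsilon^\tau S$. For the hinge loss it gives the same bound on $\bar P|\ell_{\mathcal K_nf}|$.

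If $\phi=\phi_h$ and $r<1$, use the second bound of lemma 3, noting that $\gamma+\tau=2$ and $\gamma\ge1$. Otherwise use the first, noting that $\gamma/2+\tau(2-r)/4=1$ and $\gamma\ge1+r/2$. In either case the deviation is at most
$$C\epsilon\big\{\sqrt{S(S^{r/2}+t)}+S^{r/2}+t\big\}\le\tfrac12\epsilon S+Ct\epsilon,$$
by Young's inequality and $r<2$. This proves equation 3.6.

Repeat the argument without conditioning for the nonrandom classes $\{e_{\mathcal Kf}:\|f\|\le2^jR\}$, now with $S=1+\epsilon^{-1}(Pe_{\mathcal Kf}+\lambda\|f\|^2)$. The first and second moments of $e_{\mathcal Kf}$ are at most $C\epsilon S\le C\epsilon^\tau S$. Thus $(P-P_l)e_{\mathcal Kf}\le\frac12\epsilon S+Ct\epsilon$, which rearranges to equation 3.7. □

**Proof of Theorem 1.** Work on the event of proposition 3. Proposition 1 and equation 3.6, applied to $f_{\mathbf z}$ and $f_\lambda$, give
$$U\le C(t\epsilon+V),\qquad V:=\epsilon^{1-\tau}P_lw+P_l\tilde e_{\hat g}+P_l\chi_{\hat g}.$$
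For $f=f_{\mathbf z}$, apply equation 3.4 with $\mu=P$, then equation 3.7, then equation 3.4 with $\mu=P_l$. The result is

$$\operatorname{ex}(\pi g_{\mathbf z})\le C\{U+t\epsilon+M^\omega\epsilon^{1-\omega/2}U^{\omega/2}\}.\tag{3.8}$$

Let $\psi=\epsilon^{1-\tau}w+\tilde e_{\mathcal Kf_\lambda}$. This function is nonrandom and nonnegative, and $P\psi\le C\epsilon$.

*Expectation.* As for truncated least squares (Györfi, Kohler, Krzyżak, & Walk, 2002, chapter 11), the comparison function enters only through a mean. Since $\epsilon^{1-\omega/2}U^{\omega/2}\le\epsilon+U$, equation 3.8 gives
$$\operatorname{ex}(\pi g_{\mathbf z})\le CM^\omega(t\epsilon+V)$$
with probability at least $1-Ce^{-t}$, for every $t\ge1$. Thus $\operatorname{ex}(\pi g_{\mathbf z})\le CM^\omega(\xi\epsilon+V)$ for a random variable $\xi\ge0$ with $\mathbb E\xi^2\le C$.

Lemma 1 yields $\mathbb E(M^\omega\xi)\le C$ and $\mathbb E(M^\omega P_l\psi)\le CP\psi$. Because $M$ and $\hat g$ depend only on the inputs, $\mathbb E(M^\omega P_l\chi_{\hat g})\le\mathbb E(M^\omega P_l\tilde e_{\hat g})$. Equation 3.5 and lemma 1 now give $\mathbb E(M^\omega V)\le C\epsilon$, as required.

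*Probability.* We may assume $t\epsilon\le1$, since the excess risk is at most $B$. With probability at least $1-e^{-t}$, we have $M\le C\sqrt t$. The last two terms of equation 3.5 are then at most $Ct\epsilon$.

Assumption 4 implies $\phi(v)\le C(1+|v|^q)$, so $\psi$ and $\chi_{\hat g}$ take values in $[0,CR^q]$. Apply Bernstein's inequality to $\psi$, and conditionally on the inputs to $\chi_{\hat g}$. With probability at least $1-4e^{-t}$,
$$P_l\psi\le2P\psi+CtR^q/l,\qquad P_l\chi_{\hat g}\le2P_l\tilde e_{\hat g}+CtR^q/l.$$
Hence $U\le Ct(\epsilon+R^q/l)$, and the right side of equation 3.8 is at most $Ct^\omega(\epsilon+R^q/l)$. Taking $t=\log(C/\delta)$ proves equation 3.2. □

**3.3 Estimation of Minimax Risk.** The error $\mathcal Kf-\mathcal K_nf$ is typically of order $n^{-1/2}$. The next lemma shows that most of it lies in a small known set, so it can be learned from the labels. The argument adapts to empirical means the link between entropy and gaussian small ball probabilities (Kuelbs & Li, 1993; Li & Linde, 1999), where the exponent $\bar p$ also arises.

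**Lemma 5.** *Let $p<2$, $\|f\|_\infty\le1$, and $k\ge1$. Let $\mathcal K_N$ be built from $N$ independent inputs. With probability at least $1-e^{-k}$, the function $\mathcal Kf$ is within uniform distance $Ck^{-1/\bar p}N^{-1/2}$ of the set $\mathcal K_Nf+\bar{\mathcal B}_{C\sqrt{k/N}}$.*

**Proof.** The set $\bar{\mathcal B}_1$ is compact, convex, and symmetric. We work in its closed linear span, a separable Banach space with unit ball $\mathbb B$. The random element $Z=\mathcal K_Nf$ lies in $\bar{\mathcal B}_1$ and has mean $\mathcal Kf$. Changing one input moves it by an element of $(2/N)\bar{\mathcal B}_1$.

Let $\varrho(v)$ be the infimum of the radii of closed balls $S$ with $\operatorname{Prob}\{Z\in S\}\ge e^{-v}$. By compactness, $\varrho(v)\to0$ as $v\to\infty$. For such a ball, define
$$F=\inf\{a\ge0:Z\in S+a\bar{\mathcal B}_1\}.$$
This variable has bounded differences $2/N$ and vanishes with probability at least $e^{-v}$. Hence $e^{-v}\le\exp(-N(\mathbb EF)^2/2)$, that is,

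$$\mathbb EF\le\sqrt{2v/N}.\tag{3.9}$$

By Markov's inequality, $Z\in S+3\sqrt{v/N}\,\bar{\mathcal B}_1$ with probability at least $1/2$. For $v\ge2$, assumption 1 covers $\bar{\mathcal B}_1$ by at most $e^{v/2}/2$ balls of radius $Cv^{-1/p}$. One of the resulting enlarged translates of $S$ has probability at least $e^{-v/2}$. Since $1/p-1/2=1/\bar p$,
$$\varrho(v/2)\le\varrho(v)+Cv^{-1/\bar p}N^{-1/2}.$$
Summing over $v=2k,4k,\dots$ gives $\varrho(k)\le Ck^{-1/\bar p}N^{-1/2}$.

Choose a ball with radius of this order and probability at least $e^{-k}$, and let $z_0$ be its center. Let $\|\cdot\|_*$ be the norm with unit ball $\bar{\mathcal B}_1+k^{-1/p}\mathbb B$. Equation 3.9 gives $\mathbb E\|Z-z_0\|_*\le C\sqrt{k/N}$. By Jensen's inequality, $\mathbb E\|Z-\mathbb EZ\|_*$ is at most twice this bound.

Finally, $\|Z-\mathbb EZ\|_*$ has bounded differences $2/N$. It is therefore at most $C\sqrt{k/N}$ with probability at least $1-e^{-k}$, which is the claim. □

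For the proof of theorem 2, put
$$\epsilon=\epsilon_*,\qquad\lambda=\epsilon^{1/\beta},\qquad R=\sqrt{\epsilon/\lambda}.$$
Put $h=1$ for $\phi_h$ and $h=\sqrt\epsilon$ for $\phi_{ls}$, so that $R/h=\epsilon^{-b}$. The definition of $\epsilon_*$ is equivalent to

$$m_*:=l\epsilon^{2-\tau}=\max\Big\{\Big(\frac Rh\Big)^r,\ \Big(\frac R{h\sqrt n}\Big)^{\bar p}\Big\}.\tag{3.10}$$

In particular, $m_*\ge1$.

**Proof of Theorem 2(a).** We may assume $l\ge2$. Reserve $l'=\lceil l/2\rceil$ labeled pairs, and build $\mathcal K_N$ from the remaining $N\ge n/3$ inputs. Let $k=C_1m_*+\log(1/\epsilon)$ and
$$\mathcal G=\mathcal K_N\mathcal B_{\sqrt{c_\beta}R}+\bar{\mathcal B}_{R'},\qquad R'=C_2R\sqrt{k/n}.$$
We have $\|f_\lambda\|_\infty\le CR$, and $R/\sqrt n\le hm_*^{1/\bar p}$ by equation 3.10. For large constants $C_1,C_2$, lemma 5 therefore places $\mathcal Kf_\lambda$ within $h/4$ of $\mathcal G$ with probability at least $1-\epsilon$.

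If $b>0$, then $\log(1/\epsilon)\le C\epsilon^{-br}\le Cm_*$, so $R'/h\le Cm_*^{1/2+1/\bar p}=Cm_*^{1/p}$. If $b=0$, then $R=h=m_*=1$ and $k\le Cn$, so the same bound holds. By lemma 2 and assumption 1, $\mathcal G$ has an $h/4$-net with at most $e^{Cm_*}$ elements. The construction in lemma 2 makes this net a measurable function of the inputs.

Let $\mathcal F$ consist of the truncations of the net elements for $\phi_{ls}$, and of their signs for $\phi_h$. Let $\tilde g$ minimize the empirical risk over $\mathcal F$ on the reserved pairs.

On the event above, some net element $g$ is within $h/2$ of $\mathcal Kf_\lambda$. For least squares, $\operatorname{ex}(\pi g)\le2\mathcal D(\lambda)+h^2/2$. For the hinge loss, $|\pi\mathcal Kf_\lambda-f_c|\ge1/2$ wherever $\operatorname{sgn}g\ne f_c$, so $\operatorname{ex}(\operatorname{sgn}g)\le4\mathcal D(\lambda)$. Off the event, all excess risks are at most $B$. Thus $\mathbb E\min_{\mathcal F}\operatorname{ex}\le C\epsilon$.

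The class $\mathcal F$ is independent of the reserved pairs. Apply Bernstein's inequality, assumption 3, and a union bound. For $t\ge1$, with probability at least $1-2e^{-t}$, all $g\in\mathcal F$ satisfy
$$|(P-P_{l'})\ell_g|\le C\sqrt{t\epsilon^{2-\tau}\operatorname{ex}(g)^\tau}+Ct\epsilon^{2-\tau}\le\tfrac12\operatorname{ex}(g)+Ct\epsilon.$$
The last step uses $v^\tau\le\epsilon^{\tau-1}(\epsilon+v)$. Hence $\operatorname{ex}(\tilde g)\le3\min_{\mathcal F}\operatorname{ex}+Ct\epsilon$. Integrating over $t$ finishes the proof. □

We now construct the triple for the lower bounds. The space is a disjoint union $X=X_1\sqcup X_2$, and both kernels vanish between the two parts.

Let $m$ range over the powers of two, and let $H_m$ be an $m\times m$ Hadamard matrix. Its entries are $\pm1$, and $H_mH_m^\top=mI$. Let $\mathsf A$ and $\mathsf T$ be the one-point compactifications of the discrete sets $\{a_{m,i}:i\le m\}$ and $\{t^\pm_{m,j}:j\le m\}$. Put $X_1=\{o\}\sqcup\mathsf A\sqcup\mathsf T$. The nonzero values of $K$ on $X_1$ are
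$$K(x,o)=1\quad(x\in X_1\setminus\mathsf A),\qquad K(a_{m,i},t^\pm_{m,j})=\pm m^{1/2-1/p}H_m(i,j).$$

Put $X_2=\{0,1,2,3,4\}$, with
$$K(\cdot,0)=\mathbf 1_{X_2},\quad K(\cdot,1)=-K(\cdot,2)=\mathbf 1_{\{1\}},\quad K(\cdot,3)=-\mathbf 1_{\{4\}},\quad K(\cdot,4)=0.$$

Let $\mathcal H$ have the orthonormal basis
$$\mathbf 1_{\{o\}},\qquad\mathbf 1_{\mathsf T},\qquad\varphi_{m,j}=m^{1/2-1/s}\mathbf 1_{\{t^+_{m,j}\}},\qquad\mathbf 1_{\{0\}},\qquad\mathbf 1_{\{1,2,3\}}.$$
Both kernels are continuous because $s,p<2$. The appendix verifies assumption 1.

To verify assumption 2, it suffices to find, for some $\epsilon\le1$ and $R^2=\epsilon^{1-1/\beta}$, functions $f_0,f_1$ with

$$\|f_0\|\le C,\quad\operatorname{ex}(\mathcal Kf_0)\le\epsilon,\qquad\|f_1\|\le CR,\quad\operatorname{ex}(\mathcal Kf_1)=0.\tag{3.11}$$

Indeed, for all $\lambda>0$, these and the zero function give
$$\mathcal D(\lambda)\le\min\{1,\ C\lambda+C\min(\epsilon,\lambda R^2)\}\le C\lambda^\beta.$$
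In each use of equation 3.11 below, the constants do not depend on $c_\beta$ or $C_\tau$. For $\phi_{ls}$, assumption 3 always holds with $\tau=1$ and $C_\tau=16$.

**Proof of Theorem 2(b).** Let $m$ be the least power of two with $m\ge64m_*$. Put $(W,\Gamma)=(\epsilon^\tau/2,\epsilon^{1-\tau})$ for $\phi_h$ and $(W,\Gamma)=(1/2,\sqrt\epsilon)$ for $\phi_{ls}$. In both cases,
$$W\Gamma h=\epsilon/2,\qquad lW\Gamma^2=m_*/2.$$

For $\sigma\in\{\pm1\}^m$ and a vector $v\in[-1,1]^m$ chosen below, define $\rho^\sigma$ by
$$\rho_X(a_{m,i})=\frac Wm,\qquad\rho_X(t_{m,j}^\pm)=\frac{1\pm v_j}{8m},\qquad\rho_X(o)=\frac34-W,$$
with $f_\rho(a_{m,i})=\Gamma\sigma_i$ and $f_\rho=1$ elsewhere. Then $f_\phi(a_{m,i})=h\sigma_i$, and $f_\phi=1$ elsewhere.

*Variance condition.* For the hinge loss, let $g$ take values in $[-1,1]$, and put $E=\operatorname{ex}(g)\le2$. The integral of $|g-f_c|^2$ over $\mathsf A$ is at most $\min(4W,2E/\Gamma)\le2E^\tau$. The remaining integral is at most $2E\le4E^\tau$. So assumption 3 holds.

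*Approximation condition.* The function $f_0=\mathbf 1_{\{o\}}/\rho_X(o)$ has norm at most 4, and $\operatorname{ex}(\mathcal Kf_0)=\epsilon/2$. We choose $v$ and $f_1$ according to the larger term in equation 3.10.

If $m_*=(R/h)^r$, take $v=0$ and
$$f_1=f_0+8hm^{1/r-1}\sum_j(H_m^\top\sigma)_j\varphi_{m,j}.$$
Then $\|f_1-f_0\|=8hm^{1/r}\le CR$.

Otherwise, take
$$v=\frac{H_m^\top\sigma}{4\sqrt n},\qquad f_1=f_0+16h\sqrt n\,m^{1/\bar p}\,\mathbf 1_{\mathsf T}.$$
Again $\|f_1-f_0\|\le CR$. In this case the target is encoded in the marginal distribution, and $f_1$ does not depend on $\sigma$.

In both cases, $H_mH_m^\top=mI$ gives $\mathcal Kf_1(a_{m,i})=h\sigma_i$. So equation 3.11 holds.

*Packing.* Call $\sigma$ admissible if $\|v\|_\infty\le1$. By bounded differences, the inadmissible fraction is at most $2me^{-8n/m}$. Since $m\le128\,l\epsilon\le128\,l^{1-c}$, this fraction is at most $1/2$ for large $l$, uniformly in $u$.

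A Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of the cube. Greedy selection therefore gives $J\ge e^{m/8}/2$ admissible vectors with pairwise distances at least $m/4$.

*Testing.* Let $\rho^0$ be defined in the same way with $v=0$ and $f_\rho=0$ on $\mathsf A$. By the chain rule and $\mathrm{KL}\le\chi^2$, the divergence of the whole sample under $\rho^\sigma$ from that under $\rho^0$ is at most
$$I:=n\sum_j\frac{v_j^2}{4m}+lW\Gamma^2\le\frac m{64}+\frac m{128}.$$
Fano's inequality (Tsybakov, 2009) states that any test among the $J$ hypotheses has average error probability at least $1-(I+\log2)/\log J$. Since $m\ge64$, this is at least $1/2$.

Apply this to the test that chooses the vector nearest to $(\operatorname{sgn}\tilde g(a_{m,i}))_i$. For some $\sigma$, at least $m/8$ signs are wrong with probability at least $1/2$. Each wrong sign costs at least $W\Gamma h/m$ in excess risk. In the hinge case it costs the same in excess misclassification error. The expected cost is thus at least $\epsilon/32$. □

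**3.4 Estimation of the Fredholm Classifier from Below.** We now use distributions on $X_2$. Let $\mu_i$ be the mass of the point $i$, and let $\hat\mu_i$ be its frequency among the $n$ inputs. We always take $\mu_1=\mu_2=1/4$, and give the point $0$ all unassigned mass.

Put $Z=\hat\mu_1-\hat\mu_2$. On $X_2$, every function in $\mathcal K_n\mathcal H$ has the form

$$g=\alpha+\xi Z\,\mathbf 1_{\{1\}}-\xi\hat\mu_3\,\mathbf 1_{\{4\}}.\tag{3.12}$$

When $\hat\mu_0>0$, equation 2.1 is a minimization over $(\alpha,\xi)\in\mathbb R^2$ with penalty $\lambda(\alpha^2/\hat\mu_0^2+\xi^2)$.

By the central limit theorem, the event $\Omega=\{1\le\sqrt nZ\le2\}$ has probability at least an absolute constant $c_1>0$ for large $n$. Fix $\zeta=\min(c_1/8,1/10)$. Put $\epsilon=n^{-\vartheta}$ and $R^2=\epsilon^{1-1/\beta}$.

**Proof of Theorem 3.** *Least square loss.* Here $R=\sqrt{n\epsilon}$. Take
$$\mu_3=\zeta/\sqrt n,\qquad\mu_4=1/8,\qquad f_\rho=\tfrac12\sqrt\epsilon\,\mathbf 1_{\{4\}}.$$
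Equation 3.11 holds with $f_0=0$ and $f_1=-\sqrt\epsilon\,(2\mu_3)^{-1}\mathbf 1_{\{1,2,3\}}$.

By Markov's inequality, $\hat\mu_3\le n^{-1/2}\le Z$ with probability at least $c_1-\zeta$. Every $g$ in equation 3.12 then satisfies $|g(1)-g(0)|\ge|g(4)-g(0)|$.

Suppose $|\pi g-f_\rho|<\sqrt\epsilon/8$ at each of the points $0,1,4$. Truncation is then inactive at these points, and $|g(1)-g(0)|<\sqrt\epsilon/4<|g(4)-g(0)|$, a contradiction. Each of the three points has mass at least $1/8$, so $\operatorname{ex}(\pi g)\ge\epsilon/512$.

*Hinge loss.* Here $\epsilon/R=n^{-1/2}$. Take $\mu_3=\zeta^2/R$ and $\mu_4=\zeta^2\epsilon$. Let $f_\rho(4)=-1$ and $f_\rho=1/2$ elsewhere. Since $|f_\rho|\ge1/2$, assumption 3 holds for every $\tau$ with $C_\tau=8$. Equation 3.11 holds with $f_0=\mathbf 1_{\{0\}}/\mu_0$ and $f_1=f_0+(2/\mu_3)\mathbf 1_{\{1,2,3\}}$.

For large $l$, Markov's and Chebyshev's inequalities show that, with probability at least $c_1/2$, the event $\Omega$ occurs together with
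$$\hat\mu_3\le\zeta/R,\qquad P_l\{x=4\}\le\zeta\epsilon,\qquad\hat\mu_0\ge1/5,$$
$$P_l\{x=1,y=-1\}\ge1/20,\qquad P_l\big(y\mathbf 1_{\{0,2,3\}}(x)\big)\ge1/5.$$

Fix such a sample and any $\lambda>0$. Suppose the minimizer $g=g_{\mathbf z}$ classifies both $0$ and $4$ correctly. Then $\alpha>0$ and $\xi\hat\mu_3\ge\alpha$, so $\xi\ge\alpha>0$. We show that a small step $d>0$ lowers the objective.

If $g(1)>1$, decrease $\xi$ by $d$. The empirical loss at the point $1$ falls by at least $Zd/20$. The loss at $4$ rises by at most $\zeta^2\epsilon d/R\le Zd/100$. The penalty falls.

If $g(1)\le1$, then $\alpha<1$. Decrease $\xi$ by $d$ and increase $\alpha$ by $Zd$, which leaves $g(1)$ unchanged. The loss on $\{0,2,3\}$ falls by at least $Zd/5$. The loss at $4$ rises by at most
$$\zeta\epsilon(\zeta/R+Z)d\le0.11\,Zd.$$
The penalty has derivative at most $2\lambda(25Z\alpha-\xi)$, which is negative for $n>2500$.

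Both cases contradict minimality. So one of the points $0,4$ is misclassified. The excess misclassification error, and hence the excess hinge risk, is at least $\zeta^2\epsilon$.

The last statement of the theorem follows by combining these bounds with theorems 1 and 2(b). □

## 4 Conclusion

The inner and outer kernels of a Fredholm classifier act together through the exponent $sp/(s+p)$, and estimating the integral operator costs a separate term $(l+u)^{-\vartheta}$. For the hinge and least square losses, both terms are sharp. The minimax rate replaces the second by a smaller term that depends on both sample sizes.

The lower bounds are worst-case statements over kernels with $s,p<2$, and we do not claim sharpness for other losses. The tuning uses the exponents in the assumptions, and the minimax estimator searches a large finite net. An efficient, adaptive estimator with the same rate remains to be found.

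## Appendix: Proof of the Capacity Condition

We verify assumption 1 for the triple of section 3.3. Let $B_1^m$ and $B_2^m$ be the unit balls of $\ell_1^m$ and $\ell_2^m$. We first show that, for $S_m\in\{B_2^m,H_mB_1^m\}$, every $\varsigma\in(0,2)$, and all $h>0$,

$$\log\mathcal N(S_m,h/\sqrt m)\le C_\varsigma\,mh^{-\varsigma}.\tag{A.1}$$

Let $L(N)$ be the logarithm of the number of $z\in\mathbb Z^m$ with $\|z\|_1\le N$. This number is at most $\binom{2m+\lfloor N\rfloor}{\lfloor N\rfloor}$. Apply $\binom ak\le(ea/k)^k$, with $k=\lfloor N\rfloor$ if $N\le m$ and with $k=2m$ otherwise. This gives
$$L(N)\le C_\alpha m(N/m)^\alpha\qquad(N>0,\ 0<\alpha<1).$$

For $\nu\ge2$, let $U_\nu=\{v:m^{-1}\sum_i|v_i|^\nu\le1\}$. Round each coordinate of $v\in U_\nu$ toward zero to a multiple $hz_i$ of $h$. Then $\sum_i|z_i|\le\sum_i|z_i|^\nu\le mh^{-\nu}$, so
$$\log\mathcal N(U_\nu,h)\le L(mh^{-\nu}).$$
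Since $B_2^m=m^{-1/2}U_2$, this proves equation A.1 for $B_2^m$.

For $H_mB_1^m$, we use Maurey's sampling argument (Pisier, 1981). Each point of this set is the mean of a random vector whose values are zero or signed columns of $H_m$. For an average of $k$ independent copies, the error in each coordinate has $\nu$th absolute moment at most $(C_\nu/\sqrt k)^\nu$. Hence $H_mB_1^m$ is covered by $e^{L(k)}$ translates of $C_\nu k^{-1/2}U_\nu$.

After enlarging $C_\nu$, this holds for all real $k>0$: round $k$ down if $k\ge1$, and use the single center $0$ if $k<1$. Therefore
$$\log\mathcal N(H_mB_1^m,h/\sqrt m)\le L(k)+L\Big(m\big(C_\nu\sqrt{m/k}\,/h\big)^\nu\Big).$$
With $k=mh^{-2\nu/(\nu+2)}$, the right side is at most $Cmh^{-2\nu\alpha/(\nu+2)}$. Every $\varsigma\in(0,2)$ has the form $2\nu\alpha/(\nu+2)$, so equation A.1 follows.

The set $\bar{\mathcal B}_1$ is contained in the sum of a bounded finite-dimensional set and the product, over disjoint blocks, of the sets $m^{1/2-1/p}H_mB_1^m$. By equation A.1, the $m$th factor has log covering number at radius $h$ at most $C_\varsigma m(hm^{1/p})^{-\varsigma}$.

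Use a fixed $\varsigma<p$ when $m\le h^{-p}$, and a fixed $\varsigma\in(p,2)$ when $m>h^{-p}$. Both sums over powers of two are geometric and at most $Ch^{-p}$. The finite-dimensional part also contributes at most $Ch^{-p}$.

The same argument with the blocks $m^{1/2-1/s}B_2^m$ gives $\log\mathcal N(\mathcal B_1,h)\le Ch^{-s}$. □
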